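# Error Exponents of Interactive Hypothesis Testing under Maximal Leakage Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesis testing on data held by $n$ respondents is studied when the maximal leakage (ML) about each respondent is bounded and the data may be collected by any interactive protocol. All achievable error exponents are determined, for every finite alphabet, every leakage level, and any finite number of simple or composite hypotheses with full support. The optimal protocol has three rounds, and with vanishing probability it discloses the whole dataset. A risk of this kind cannot be avoided in general. On an alphabet of size $M$, there is a test for which one bit of ML retains a constant fraction of the non-private exponent, while every memoryless, non-interactive or one-bit protocol retains a fraction $O(\log^2 M/M)$. The optimal type-II exponent is also determined when the bound is placed on the ML about the whole dataset.

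## I. Introduction

A privacy guarantee limits what an analyst may learn about each respondent, but it does not dictate how the data are collected. The analyst may question a few respondents first, adapt the later questions, and return to people who have already answered. The statistical cost of a privacy measure is therefore the performance of the best protocol that satisfies it, which may exceed that of the best single mechanism.

Liao *et al.* [1] introduced the privacy-utility trade-off (PUT) for hypothesis testing under maximal leakage (ML) [2]. They treated two simple hypotheses, the type-II exponent, and one mechanism applied independently to all entries. They found that the optimal mechanisms reveal some inputs, and questioned whether ML suits the problem. Later work has described optimal single mechanisms under ML for linear costs [3]; see [4], [5] for local differential privacy.

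Less is known about interaction. For two simple hypotheses, it changes the sample complexity by at most a constant factor in the models of [6], [7], and leaves the exponents unchanged in those of [8], [9]. For several hypotheses and a fixed sample size, [10] gives upper and lower bounds on the adaptive exponent. Exact regions are known for sequential tests whose budget holds under the hypothesized distributions [11], [12]. A privacy guarantee, however, must hold for every dataset.

We determine the PUT over all interactive local protocols (Theorem 1). Without privacy, a collection of exponents is achievable exactly when every empirical distribution can be assigned a decision that is consistent with them [13], [14]. We show that the same holds under ML, with each empirical distribution assigned a decision *and its own mechanism*. The gain over non-interactive protocols can be a factor of order $M/\log^2M$, and never exceeds $M-1$ at one bit of leakage. This gain requires exposing respondents to nearly complete disclosure (Theorem 2), which gives a quantitative form to the concern raised in [1]. When the leakage about the whole dataset is bounded instead, interaction turns the ML constraint into a mutual information constraint (Theorem 3).

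**Notation:** The alphabet $\mathcal X$ has $M\ge2$ letters. Distributions are row vectors, $p(S)$ is the probability of a set $S$, and $p_{\min}=\min_xp(x)$. We write $p\cdot a=\sum_xp(x)a(x)$, and $\mathbf 1_S$ for the indicator vector of $S$. The logarithm $\log$, the entropy $H$ and the relative entropy $D$ are in base 2. The type of a sequence is its empirical distribution. Throughout, $l>0$ and $K=2^l$.

## II. Problem Formulation

A *mechanism* $W$ is a row-stochastic matrix with $M$ rows and finitely many columns. Its ML is $\log\kappa(W)$ [2], where
$$\kappa(W)=\sum_y\max_xW_{xy}.$$
The PUT of [1], with no restriction on the number of outputs, is
$$D_l(r\|p)=\max_{W:\,\kappa(W)\le K}D(rW\|pW).\tag{1}$$

A *subset mechanism* is given by weights $w_S\ge0$ on the nonempty sets $S\subseteq\mathcal X$, with $\sum_{S\ni x}w_S=1$ for every $x$. On input $x$, it outputs $S\ni x$ with probability $w_S$. Thus $\kappa(w)=\sum_Sw_S$. Its output divergence and its mutual information are
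$$D_w(r\|p)=\sum_Sw_Sr(S)\log\frac{r(S)}{p(S)},\qquad I_w(r)=\sum_Sw_Sr(S)\log\frac1{r(S)}.$$
To *dilute* $w$ by $\theta$ is to output $\mathcal X$ with probability $\theta$ and use $w$ otherwise. This multiplies $D_w$, $I_w$ and $\kappa(w)-1$ by $1-\theta$.

**Lemma 1.** *Every mechanism is a post-processing of a subset mechanism with the same ML.*

The proof is in Appendix A. The lemma is the ML analogue of the staircase reduction in [4], and it makes (1) a linear program.

Respondent $i\in\{1,\dots,n\}$ holds the entry $x_i\in\mathcal X$. A *protocol* draws a public seed $\omega$ from a finite set and then follows a finite rooted tree that depends on $\omega$. Each internal node belongs to one respondent, who announces a child at random, with probabilities that depend on the node and on that respondent's entry. Private memory adds nothing, since one can condition on the past messages. The *transcript* $T$ consists of the seed and the leaf reached. Grouping the message probabilities by respondent gives the standard factorization [15]
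$$\Pr\{T=t\mid x^n\}=\nu(t)\prod_{i=1}^na_{i,t}(x_i),\tag{2}$$
where $\nu(t)$ is the probability of the seed. We write $P_r$ and $\mathbb E_r$ when the entries are i.i.d. with law $r$. A protocol is *non-interactive* if each respondent sends one message, through a mechanism that depends only on the seed.

### A. Privacy-Utility Trade-off

A protocol is *$l$-private* if
$$\sum_t\max_{x_i}\Pr\{T=t\mid x^n\}\le K\quad\text{for every }i\text{ and all values of the other entries.}\tag{3}$$
This bounds by $l$ the conditional ML about $X_i$ to an adversary who knows all other entries [2], [16]. For a memoryless mechanism it is the constraint of [1].

The analyst maps $T$ to a decision in a finite set $\mathcal J$. Let $\mathcal P$ be any set of distributions with full support, and let $E(j,p)\in[0,\infty)$ be a *target* for each $j\in\mathcal J$ and $p\in\mathcal P$. The targets are *achievable* if some sequence of $l$-private protocols satisfies
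$$\liminf_{n\to\infty}-\frac1n\log P_p\{\text{decision}=j\}\ge E(j,p)\quad\text{for all }j,p.$$
Setting $E(j,p)=0$ when $j$ is correct for $p$ covers tests among simple or composite hypotheses, with a separate exponent for each kind of error.

## III. Trade-off for Arbitrary Hypotheses

**Theorem 1.** *The targets are achievable if and only if, for every distribution $r$ on $\mathcal X$, there are a decision $j$ and a mechanism $W$ with $\kappa(W)\le K$ such that*
$$D(rW\|pW)\ge E(j,p)\quad\text{for all }p\in\mathcal P.\tag{4}$$
*When they are achievable, three rounds suffice.*

The proof is in Appendices B and C. For the converse, we run the protocol on data drawn from $r$ and condition on a suitable decision. The vectors $a_{i,T}$ then average to one mechanism that satisfies (4). The optimal protocol is as follows.

1. A small random sample of respondents disclose their entries, giving an estimate $\hat r$.
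2. The others apply the mechanism assigned to $\hat r$. If the outputs agree with $\hat r$, the analyst takes the decision assigned to $\hat r$.
3. If they disagree, everyone discloses, and the analyst takes the decision assigned to the type of the dataset.

A misleading sample is far more likely than the errors that we want to exclude, so the first two rounds alone would not suffice. The third round removes this source of error. It is rare *for every fixed dataset*, because the sample is random, and so it costs almost no ML. Pilot stages go back to [17], and a rarely used final stage is the idea behind the almost-fixed-length tests of [12].

For example, the best exponent of the largest error probability among simple hypotheses $p_1,\dots,p_m$ is
$$\min_r\ \max_{j,\ \kappa(W)\le K}\ \min_{h\ne j}D(rW\|p_hW).$$

### A. Two Simple Hypotheses

**Corollary 1.** *Consider $H_1:p=p_1$ against $H_2:p=p_2$.*

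*(a) If the type-I exponent must be at least $E_1>0$, the best type-II exponent is*
$$\inf\{D_l(r\|p_2):D_l(r\|p_1)<E_1\}.$$
*The best exponent of the larger error probability is*
$$C_l=\min_r\max\{D_l(r\|p_1),D_l(r\|p_2)\}.$$

*(b) If the type-I error need only tend to zero, the best type-II exponent is $D_l(p_1\|p_2)$, and a memoryless mechanism attains it.*

Part (a) is Theorem 1 with $E(2,p_1)=E_1$ and $E(1,p_2)=E_2$. Part (b) is proved in Appendix B. Thus the formulas of Hoeffding and Chernoff hold with $D$ replaced by the PUT (1).

**Remark 1.** For binary sources, the subset mechanisms are the erasure channels. Hence, for $l\le1$ and any hypotheses, the achievable exponents are exactly $2^l-1$ times the non-private ones.

## IV. Interaction and Disclosure

The protocol above protects a respondent only because the others rarely trigger the third round. We now show that optimal protocols cannot avoid such dependence.

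Fix a seed $\omega$ and a respondent $i$. Suppose that an adversary selects one child at every node that does not belong to $i$. The answers of $i$ then form a mechanism, whose columns are the vectors $a_{i,t}$ of the leaves that remain reachable. Let $K_i(\omega)$ be the largest $\kappa$ of such a mechanism. The *exposure* of the protocol is
$$\bar K=\frac1n\sum_i\mathbb E\,K_i(\omega)\in[1,M].$$
An $l$-private non-interactive protocol has $\bar K\le2^l$. So does any interactive protocol in which each respondent sends at most $l$ bits.

Let $M\ge10$ be even, $\mathcal X=\{1,\dots,M/2\}\times\{-1,1\}$ and $\gamma=2^{-M}$. We test the uniform distribution $u$ against the composite alternative
$$p_z(v,b)=\frac{1+(1-2\gamma)bz_v}{M},\qquad z\in\{-1,1\}^{M/2}.$$
Each $p_z$ is almost supported on half of the alphabet; such alternatives are standard in uniformity testing [18]. Let $\beta_n$ be the largest error probability. Since $D(p_z\|u)\le1$, its exponent is at most 1 even without privacy.

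**Theorem 2.** *For this test:*

*(a) There are $1$-private protocols with $\liminf-\frac1n\log\beta_n\ge\frac16$.*

*(b) Every protocol with exposure $\bar K$ satisfies*
$$-\frac1n\log\beta_n\le\frac{45\,\bar K\log^2M}{M}+\frac2n.$$

The proof is in Appendix D. Part (b) combines a second-moment estimate, of the kind used in [19], with an induction over the protocol tree that follows the concurrent composition argument of [20].

An optimal $1$-private protocol therefore has $\log\bar K\ge\log M-2\log\log M-9$ for large $n$. Its ML is one bit, yet the other respondents' messages can force out nearly all $\log M$ bits of an entry.

**Remark 2.** The gap is the largest possible, up to the factor $\log^2M$. Letting a randomly chosen fraction $1/(M-1)$ of the respondents disclose is non-interactive and $1$-private. It attains that fraction of any non-private exponents.

Interaction can also be needed in the setting of Corollary 1.

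**Proposition 1.** *Let $\mathcal X=\{0,1,2\}$, $p_1(x)\propto2^{-Bx}$ with $B>1$, $p_2(x)=p_1(2-x)$ and $K=7/3$. Then $C_l\ge\frac79B-\log3$. For $l$-private non-interactive protocols, the exponent of the larger error probability is at most $\frac23B+\log(36B)$, which is smaller for large $B$.*

The proof is in Appendix E.

## V. Trade-off for the Whole Dataset

A memoryless mechanism with ML $l$ also satisfies
$$L(X^n\to T)=\log\sum_t\max_{x^n}\Pr\{T=t\mid x^n\}\le nl.\tag{5}$$
This is the other natural way to extend the constraint of [1] to protocols.

**Theorem 3.** *Let $p_1,p_2$ have full support, and let $\epsilon\in(0,1)$. Among protocols that satisfy (5) and have type-I error at most $\epsilon$, the best type-II exponent is*
$$\max\{D_w(p_1\|p_2):w\text{ a subset mechanism},\ I_w(p_1)\le l\}.\tag{6}$$

The proof is in Appendix F. The respondents answer in turn, and the protocol halts before the answers become too surprising under $p_1$. The closest earlier result is the exponent of [21] for memoryless quantization under a rate constraint.

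For binary sources, (6) equals $\min\{1,l/H(p_1)\}D(p_1\|p_2)$. When $0<l<1$ and $p_1\ne p_2$, this is strictly larger than the memoryless optimum $(2^l-1)D(p_1\|p_2)$.

## VI. Concluding Remarks

We have determined all error exponents that local protocols can achieve under a bound on the ML about each respondent. Memoryless mechanisms are optimal for two simple hypotheses when the type-I error need only vanish. When all errors must be exponentially small, they can be far from optimal. The reason is that ML averages over transcripts, so rare complete disclosure is almost free, while it can be very valuable to a test. A designer who wants to exclude this behavior should bound the exposure as well. Under the dataset constraint (5) we have found only the type-II exponent, and the full region remains open.

## Appendix

### A. Proof of Lemma 1

For a nonnegative vector $a$ and a nonempty set $S$, let $\alpha_S(a)$ be the length of the set of levels $\lambda>0$ at which $\{x:a(x)\ge\lambda\}=S$. Then
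$$a=\sum_S\alpha_S(a)\mathbf 1_S,\qquad\sum_S\alpha_S(a)=\max_xa(x).\tag{7}$$
Given $W$ with columns $W_y$, put $w_S=\sum_y\alpha_S(W_y)$. By (7), $w$ is a subset mechanism with $\kappa(w)=\kappa(W)$. Mapping $S$ to $y$ with probability $\alpha_S(W_y)/w_S$ recovers $W$. ∎

### B. Proof of the Converse in Theorem 1 and of Corollary 1(b)

Fix $r$ with full support. Transcripts with $P_r(t)=0$ never occur under any dataset, and we discard them. Define
$$\rho_i(t)=\frac{\max_xa_{i,t}(x)}{r\cdot a_{i,t}},\qquad\bar\rho=\frac1n\sum_i\rho_i.$$
By (2),
$$\mathbb E_r\rho_i(T)=\sum_t\nu(t)\max_xa_{i,t}(x)\prod_{h\ne i}r\cdot a_{h,t}.$$
This is the left side of (3) averaged over the other entries. Hence every $l$-private protocol has
$$\mathbb E_r\bar\rho\le K.\tag{8}$$

**Lemma 2.** *For each $n$ in an infinite set, let $A_n$ be a set of transcripts of a protocol with $n$ respondents, with $\log P_r(A_n)=o(n)$. Then there is a subset mechanism $w$ such that, with limits taken along this set,*

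1. *$D_w(r\|p)\ge\liminf-\frac1n\log P_p(A_n)$ for every $p$ with full support;*
2. *$\kappa(w)\le\limsup\mathbb E_r[\bar\rho\mid A_n]$;*
3. *$I_w(r)\le\limsup\frac1nL(X^n\to T)$.*

*Proof.* Define
$$w^{(n)}_S=\frac1n\sum_i\mathbb E_r\!\left[\frac{\alpha_S(a_{i,T})}{r\cdot a_{i,T}}\,\middle|\,A_n\right].$$
Given $T=t$, the entry $X_i$ has law $r(x)a_{i,t}(x)/(r\cdot a_{i,t})$. Let $\tau$ be the type of $X^n$. Then (7) gives
$$\sum_{S\ni x}w_S^{(n)}=\frac{\mathbb E_r[\tau(x)\mid A_n]}{r(x)}.$$
For each $\eta>0$, Hoeffding's inequality gives
$$P_r\{|\tau(x)-r(x)|>\eta\mid A_n\}\le2e^{-2n\eta^2}/P_r(A_n)\to0.$$
So these sums tend to 1, and a subsequence of $w^{(n)}$ converges to a subset mechanism $w$. By (7), $\sum_Sw_S^{(n)}=\mathbb E_r[\bar\rho\mid A_n]$, which proves claim 2.

For every nonzero $a$, (7) and the log-sum inequality give
$$\sum_S\frac{\alpha_S(a)r(S)}{r\cdot a}\log\frac{r(S)}{p(S)}\ge\log\frac{r\cdot a}{p\cdot a},$$
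$$\sum_S\frac{\alpha_S(a)r(S)}{r\cdot a}\log\frac1{r(S)}\le\log\frac{\max_xa(x)}{r\cdot a}.$$
Put $a=a_{i,T}$, sum over $i$, and take expectations given $A_n$. Write $\Lambda(t)=\max_{x^n}\Pr\{T=t\mid x^n\}$. By (2) and Jensen's inequality,
$$nD_{w^{(n)}}(r\|p)\ge\mathbb E_r\!\left[\log\frac{P_r(T)}{P_p(T)}\,\middle|\,A_n\right]\ge\log\frac{P_r(A_n)}{P_p(A_n)},$$
$$nI_{w^{(n)}}(r)\le\mathbb E_r\!\left[\log\frac{\Lambda(T)}{P_r(T)}\,\middle|\,A_n\right]\le\log\frac{\sum_t\Lambda(t)}{P_r(A_n)}.$$
Dividing by $n$ and passing to the limit proves claims 1 and 3. ∎

Now suppose that the targets are achievable. Let $A_{n,j}$ be the set of transcripts that lead to decision $j$. The decisions with $P_r(A_{n,j})\ge1/n$ have total probability at least $1-|\mathcal J|/n$. By (8), for $n>|\mathcal J|$ one of them satisfies
$$\mathbb E_r[\bar\rho\mid A_{n,j}]\le\frac K{1-|\mathcal J|/n}.$$
The same $j$ occurs for infinitely many $n$. Lemma 2 then gives $w$ with $\kappa(w)\le K$ and $D_w(r\|p)\ge E(j,p)$ for all $p\in\mathcal P$.

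This proves (4) for $r$ with full support. The subset mechanisms with $\kappa\le K$ form a compact set, $\mathcal J$ is finite, and $D_w(r\|p)$ is continuous in $(w,r)$. So (4) extends to every $r$.

For Corollary 1(b), take $r=p_1$ and let $A_n$ be the event that $H_1$ is accepted. Then $P_r(A_n)\to1$, so (8) and Lemma 2 bound the exponent by $D_l(p_1\|p_2)$. The Chernoff–Stein lemma, applied to a maximizer of (1), attains this bound. ∎

### C. Proof of Achievability in Theorem 1

For each $r$, fix a pair $(j_r,w_r)$ that satisfies (4). By Lemma 1, $w_r$ can be taken to be a subset mechanism. Let $n$ be large and set
$$k=\lceil n^{2/3}\rceil,\qquad n'=n-k,\qquad\zeta=n^{-1/4},\qquad\theta=\frac{2Mk}{n(K-1)}.$$

*The protocol.* The seed selects $k$ respondents uniformly at random, and they disclose their entries. If $N_x$ of them hold $x$, put $\hat r(x)=(N_x+1)/(k+M)$.

The other $n'$ respondents apply $w$, the dilution of $w_{\hat r}$ by $\theta$. Let $q(S)$ be the fraction of them who output $S$. If
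$$|q(S)-w_S\hat r(S)|\le3\zeta\quad\text{for all }S,\tag{9}$$
the decision is $j_{\hat r}$. Otherwise everyone discloses, and the decision is $j_\tau$, where $\tau$ is the type of the dataset.

*The third round is rare.* Fix any dataset and any $S$. Hoeffding's inequality holds for sampling without replacement [22]. So the fraction of sampled entries in $S$ is within $\zeta$ of $\tau(S)$, except with probability $2e^{-2k\zeta^2}$. This fraction is within $M/k$ of $\hat r(S)$.

The type $\tau'$ of the unsampled entries satisfies $|\tau'(S)-\tau(S)|\le k/n$. Given the sample, $q(S)$ is an average of $n'\ge k$ independent indicators, and its mean is $w_S\tau'(S)$. It is within $\zeta$ of this mean, except with probability $2e^{-2k\zeta^2}$.

Since $w_S\le1$ and $M/k+k/n\le\zeta$, condition (9) fails with probability at most
$$\delta_n=2^{M+2}e^{-2n^{1/6}}.$$

*Privacy.* Fix $i$ and the other entries, and split the sum in (3) into three parts.

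- For transcripts in which $i$ is sampled, bound the maximum over $x_i$ by the sum over $x_i$. They contribute at most $Mk/n$.
- By the same bound, transcripts with a third round contribute at most $M\delta_n$.
- In the remaining transcripts, $x_i$ enters only through the factor $w_{S_i}\mathbf 1_{S_i}(x_i)$, where $S_i$ is the output of $i$, and $w$ does not depend on $x_i$. Summing over all seeds and outputs, whether or not (9) holds, bounds their contribution by $K-\theta(K-1)$.

The total is at most $K-Mk/n+M\delta_n$, which is below $K$ for large $n$.

*Errors.* Fix $j$ and $p$. If the third round leads to $j$, then data processing gives
$$D(\tau\|p)\ge D_{w_\tau}(\tau\|p)\ge E(j,p).$$
By the method of types, this has probability at most $(n+1)^M2^{-nE(j,p)}$ under $P_p$.

For the second round, condition on a seed and a sample with $j_{\hat r}=j$. The outputs $S_i$ are then i.i.d. with law $w_Sp(S)$. Hence
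$$Z=\prod_i\frac{\hat r(S_i)}{p(S_i)}$$
has mean 1. Every $S$ satisfies $|\log(\hat r(S)/p(S))|\le\log\frac{k+M}{p_{\min}}$. So (9) implies
$$\frac1{n'}\log Z=\sum_Sq(S)\log\frac{\hat r(S)}{p(S)}\ge(1-\theta)E(j,p)-3\cdot2^M\zeta\log\frac{k+M}{p_{\min}}.$$
The right side tends to $E(j,p)$. By Markov's inequality, the second round leads to $j$ with probability at most $2^{-n(E(j,p)-o(1))}$. ∎

### D. Proof of Theorem 2

*Part (a).* We verify (4) with $K=2$ and with target $1/6$ for every error.

If $|r(S)-u(S)|\ge1/4$ for some $S$, reject $u$ and let $W$ report whether $x\in S$. Pinsker's inequality gives $D(rW\|uW)\ge(\log e)/8>1/6$.

Otherwise accept $u$, and let $W$ disclose $x$ with probability $1/(M-1)$ and erase it otherwise. Then $\kappa(W)=2$. The set $\{(v,b):b=-z_v\}$ has probability $\gamma$ under $p_z$, and more than $1/4$ under $r$. Hence, for every $z$,
$$D(rW\|p_zW)=\frac{D(r\|p_z)}{M-1}\ge\frac{M/4-1}{M-1}\ge\frac16.$$

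*Part (b).* Let $z$ be uniform on the sign vectors with $z_1=1$. For nonnegative $a$, define the weighted geometric mean
$$\Phi(a)=(u\cdot a)^{1/2}\exp\!\left(\tfrac12\mathbb E_z\ln(p_z\cdot a)\right),\qquad\Phi(0)=0.$$
It is concave and homogeneous of degree one, and hence superadditive.

*Step 1: one respondent.* We show that every mechanism satisfies
$$\sum_y\Phi(W_y)\ge2^{-c\,\kappa(W)},\qquad c=\frac{32\ln M\log M}{M}.\tag{10}$$
By (7) and superadditivity, it suffices to treat subset mechanisms. We first claim that
$$\Phi(\mathbf 1_S)\ge u(S)-\frac{16\ln M}M.\tag{11}$$
Let $s=|S|$. The claim is trivial if $s<16\ln M$, so assume otherwise. Write $p_z(S)=u(S)(1+Y)$, where
$$Y=\frac{1-2\gamma}s\sum_vc_vz_v,\qquad c_v=\mathbf 1_S(v,1)-\mathbf 1_S(v,-1).$$
Since $|c_1|\le1$ and $\sum_vc_v^2\le s$, we have $\mathbb EY\ge-1/s$ and $\mathbb EY^2\le1/s$. Hoeffding's inequality, applied to the terms with $v\ge2$, gives
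$$\Pr\{Y<-\tfrac12\}\le e^{-(s/2-1)^2/(2s)}\le e^{1/2-s/8}\le2/M^2.$$
We have $\ln(1+Y)\ge Y-Y^2$ when $Y\ge-\frac12$, and always $\ln(1+Y)\ge\ln(2\gamma)\ge-M$. Also $Y-Y^2\le0$ when $Y<-\frac12$. Therefore
$$\mathbb E\ln(1+Y)\ge-\frac2s-\frac2M\ge-\frac4s.$$
It follows that $\Phi(\mathbf 1_S)\ge u(S)(1-2/s)=u(S)-2/M$, which proves (11).

Put $\sigma=16\kappa(w)\ln M/M$. Since $\sum_Sw_Su(S)=1$, (11) gives $\sum_Sw_S\Phi(\mathbf 1_S)\ge1-\sigma$.

The letter $(1,1)$ has probability at least $1/M$ under $u$ and under every $p_z$ with $z_1=1$. The sets that contain it have total weight 1, so the same sum is also at least $1/M$.

Finally, $\max\{1-\sigma,1/M\}\ge M^{-2\sigma}$, as one checks separately for $\sigma\le\frac12$ and $\sigma>\frac12$. This is (10).

*Step 2: many respondents.* Fix the seed. For each $i$, define $V_i$ on the tree, starting from the leaves:

- at a leaf $t$, $V_i(t)=\Phi(a_{i,t})$;
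- at a node of respondent $i$, $V_i$ is the sum of its values at the children;
- at any other node, $V_i$ is the minimum of its values at the children.

If a node $f$ belongs to respondent $h$, then summing over its children $g$ gives
$$\sum_g\prod_iV_i(g)\ge\prod_{i\ne h}V_i(f)\sum_gV_h(g)=\prod_iV_i(f).$$
By induction, $\sum_t\prod_i\Phi(a_{i,t})\ge\prod_iV_i(\text{root})$, where the sum is over the leaves.

Now $V_i(\text{root})$ is the left side of (10) for the mechanism obtained when the adversary always selects a minimizing child. So $V_i(\text{root})\ge2^{-cK_i(\omega)}$. Averaging over the seed and using Jensen's inequality,
$$\sum_t\nu(t)\prod_i\Phi(a_{i,t})\ge2^{-cn\bar K}.\tag{12}$$

*Step 3: errors.* By (2), the summand in (12) equals
$$P_u(t)^{1/2}\exp\!\left(\tfrac12\mathbb E_z\ln P_{p_z}(t)\right).$$
By Hölder's inequality, the transcripts that accept $u$ contribute at most $\beta_n^{1/2}$, and so do those that reject it. Thus $2\beta_n^{1/2}\ge2^{-cn\bar K}$. The bound follows because $2c\le45\log^2M/M$. ∎

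### E. Proof of Proposition 1

Call $(\min S,\,2-\max S)$ the *cost* of a set $S$. If the cost is $(c_1,c_2)$, then
$$\tfrac132^{-Bc_h}\le p_h(S)\le2^{-Bc_h},\qquad h=1,2.$$

*Lower bound.* Give the sets $\{0\},\{1\},\{2\},\{0,1\},\{1,2\}$ the weights $\frac79,\frac39,\frac59,\frac29,\frac49$. This is a subset mechanism with $\kappa=7/3$. On input $x$, the mean of $\min S$ is $\frac79x$. Since $I_w\le\log3$,
$$D_l(r\|p_1)\ge\tfrac79B\,\mathbb E_rX-\log3.$$
By symmetry, $D_l(r\|p_2)\ge\frac79B(2-\mathbb E_rX)-\log3$. One of these two bounds is at least $\frac79B-\log3$.

*Upper bound.* By Lemma 1, assume that each respondent uses a subset mechanism, with $\kappa=\kappa_i$ given the seed. Put $\eta=1/B$. By (3) and Markov's inequality, the seed satisfies $\sum_i\kappa_i\le(\frac73+\eta)n$ with probability at least $\eta/4$. Fix such a seed.

Let $n_2$ count the respondents with $2-\eta<\kappa_i\le3-\eta$, and let $n_3$ count those with $\kappa_i>3-\eta$. Then $n_2+2n_3\le(\frac43+2\eta)n$. Call an output *available* if its weight is at least $\eta/6$. Comparing costs coordinatewise, we have the following.

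- Every respondent has an available set containing $0$, and one containing $2$. Their costs are at most $(0,2)$ and $(2,0)$.
- If $\kappa_i\le3-\eta$, then $\sum_Sw_S(|S|-1)\ge\eta$. So a set of cost at most $(0,1)$ or $(1,0)$ is available.
- If $\kappa_i\le2-\eta$, the sets containing both $0$ and $2$ have total weight at least $\eta$. So a set of cost $(0,0)$ is available.

Weight the two costs by $s$ and $1-s$, where $s\in[0,1]$, and put $\sigma=\min\{s,1-s\}$. The cheapest available outputs have total weighted cost at most
$$n_2\min\{2\sigma,1-\sigma\}+2\sigma n_3\le\max\{\tfrac23n,\ \tfrac12n_2+n_3\}\le(\tfrac23+\eta)n.$$
By the minimax theorem, there is a random choice of available outputs for which both expected total costs are at most $(\frac23+\eta)n$. The choices can be made independent across respondents. By Chebyshev's inequality, some fixed choice exceeds this bound by only $O(\sqrt n)$ in both coordinates.

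Given the seed, that transcript has probability at least
$$(\eta/18)^n\,2^{-B(2/3+\eta)n-O(\sqrt n)}$$
under both hypotheses, and it causes an error under one of them. So the exponent is at most $\frac23B+1+\log(18B)$. ∎

### F. Proof of Theorem 3

For the converse, apply Lemma 2 with $r=p_1$ and with $A_n$ the event that $H_1$ is accepted. This event has probability at least $1-\epsilon$. Claims 1 and 3 bound the exponent by (6).

For achievability, let $w$ be a maximizer of (6) diluted by $\theta\in(0,1)$, so that $I_w(p_1)<l$. The respondents apply $w$ one after another. The protocol halts as soon as
$$\sum_i\log\frac1{p_1(S_i)}>nl-\log\frac1{(p_1)_{\min}},$$
where the sum is over the outputs so far. For large $n$, this sum therefore never exceeds $nl$. Every transcript then satisfies
$$\max_{x^n}\Pr\{T=t\mid x^n\}=\prod_iw_{S_i}=P_{p_1}(t)\prod_i\frac1{p_1(S_i)}\le2^{nl}P_{p_1}(t).$$
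Summing over $t$ gives (5).

Accept $H_1$ if the protocol did not halt and
$$\sum_i\log\frac{p_1(S_i)}{p_2(S_i)}\ge n\big(D_w(p_1\|p_2)-\theta\big).$$
By the law of large numbers, the type-I error tends to zero. By Markov's inequality, the type-II error is at most $2^{-n(D_w(p_1\|p_2)-\theta)}$. Letting $\theta\to0$ completes the proof. ∎
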